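# Asynchronous Rank-One Q-Learning Can Fail under Nearly Uniform Sampling: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one Q-learning adds to each Q-learning update a constant shift, weighted by the stationary distribution of the greedy policy. Its convergence was established for synchronous updates, and the asynchronous case was left open. We study this case for i.i.d. samples and a common step-size sequence. Let $\kappa$ be the ratio of the largest to the smallest sampling probability, $\gamma$ the discount factor, and $\tau\le1$ a bound on the ergodicity coefficient. For $\gamma\tau$ close to $1$, we construct a decision process with costs in $[0,1]$ and $\kappa\le1+C\sqrt{1-\gamma\tau}$ on which the algorithm fails. From a suitable initial point, with positive probability, the error and the loss of the greedy policy are of order $1/(1-\gamma)$ infinitely often. This holds for the exact stationary distribution and for two sampled power methods. The example is optimal up to the absolute constant $C$: if $\kappa\le1+\frac12\sqrt{1-\gamma\tau}$, the algorithm converges almost surely for any weight distributions chosen from past samples.

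## 1. Introduction

Q-learning (QL) converges on a finite discounted Markov decision process (MDP) however unevenly the state-action pairs are visited, provided that each pair receives suitable step-sizes [2]. It is slow for discount factors near $1$, largely because of the error along the all-one vector $\mathbf 1$. Kolarijani, Ok, Mohajerin Esfahani and Sharif Kolarijani [1] address this by multiplying the QL update by the gain

$$(I-\gamma\mathbf 1d_k^\top)^{-1}=I+\tfrac{\gamma}{1-\gamma}\mathbf 1d_k^\top, \tag{1}$$

where $d_k$ is a power-method estimate of the stationary distribution of the greedy policy. They call the result *rank-one QL* (R1-QL).

With synchronous updates, the iterates of R1-QL and QL differ by a multiple of $\mathbf 1$, and the analysis in [1] rests on this identity. Asynchronous updates destroy it, since a shift then feeds back into different coordinates at different rates. The asynchronous case is posed as an open problem in [1, Sec. 6].

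Several related methods use fixed weights. For constant $d_k$, R1-QL is relative Q-learning [3] after a change of variables. Rank-one deflation for planning is analyzed in [4, 5], and the stability of relative temporal-difference (TD) learning in [6]. The average-cost counterparts converge with suitable *local clocks*, that is, step-sizes indexed by visit counts [7, 8]. Without local clocks, differential TD learning converges for small gain [9].

The closest earlier result is due to Antrobius and Zhang [10]. They prove that the mean dynamics of average-reward differential TD learning can be linearly unstable, and they observe divergence of the iterates numerically. Their example has fixed uniform weights and a ratio of visit frequencies above $22$. Such an example cannot settle the question for R1-QL, because stationary weights make policy evaluation stable under every sampling distribution (Theorem 3.1(iii)). A counterexample for these weights has to use policy switching.

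**Contribution.** For i.i.d. sampling with a common step-size sequence, we determine the order of the sampling imbalance that R1-QL tolerates as $\gamma\tau\to1$.

1. We prove almost sure convergence for $\kappa\le1+\frac12\sqrt{1-\gamma\tau}$ and arbitrary weights determined by past samples (Theorem 3.1).
2. For $\gamma\tau$ near $1$, we construct an MDP and an initial point from which the stochastic iterates fail to converge with positive probability, although $\kappa\le1+C\sqrt{1-\gamma\tau}$ (Theorem 4.1). One example covers exact stationary weights and two sampled power methods.

Thus, in the worst case for control, the stationary distribution improves the tolerance of arbitrary weights by at most a constant factor.

**Paper organization.** Section 2 describes the setting. Section 3 gives the algorithm and the convergence result, and Section 4 gives the example. Section 5 discusses limitations. The proofs are in Appendix A.

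**Notations.** We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, $\mathbf e_z$ for a unit vector, and $\mathrm{sp}(x)=\max x-\min x$. Policies are denoted by $\psi$, since $\pi$ is needed for the number. A prime denotes the derivative in time $t$, and differential relations hold almost everywhere.

## 2. Optimal control of MDPs from single samples

Consider a finite MDP with states $\mathcal S$, state-action pairs $\mathcal Z$, kernel $P$, cost $c\in\mathbb R^{\mathcal Z}$ and discount factor $\gamma\in(0,1)$. The available actions may depend on the state. Put $\alpha=1-\gamma$. The optimal Q-function $q^\star$ is the fixed point of

$$[Tq](z)=c(z)+\gamma\sum_sP(s|z)\min_aq(s,a).$$

A policy $\psi$ has value $v^\psi$ and state-action transition matrix $\bar P^\psi$. The optimal value is $v^\star$. An action is *greedy* at $s$ if it minimizes $q(s,\cdot)$.

The *ergodicity coefficient* is

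$$\tau(P)=\tfrac12\max_{z,\tilde z}\|P(\cdot|z)-P(\cdot|\tilde z)\|_1\le1 .$$

The operator $T$ is monotone and satisfies $T(q+\beta\mathbf 1)=Tq+\gamma\beta\mathbf 1$. It also satisfies $\mathrm{sp}(Tq-T\tilde q)\le\gamma\tau(P)\,\mathrm{sp}(q-\tilde q)$; see [11, Sec. 6.6].

At iteration $k$, a pair $z_k$ is drawn from a fixed positive distribution $\mu$, independently of the past, together with $s_k^+\sim P(\cdot|z_k)$. The *imbalance* is $\kappa=\max\mu/\min\mu$. Unless stated otherwise, the step-sizes are deterministic and satisfy

$$\lambda_k\in(0,1),\qquad \textstyle\sum_k\lambda_k=\infty,\qquad\sum_k\lambda_k^2<\infty. \tag{2}$$

In this setting, QL converges almost surely for every $\kappa$ [2].

## 3. Asynchronous rank-one Q-learning

Let $\psi_k$ be greedy for $q_k$, with a fixed rule for ties, and put $z_k^+=(s_k^+,\psi_k(s_k^+))$. Applying the gain (1) to the asynchronous QL update gives

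$$\begin{aligned}\delta_k&=c(z_k)+\gamma q_k(z_k^+)-q_k(z_k),\\ q_{k+1}&=q_k+\lambda_k\delta_k\Big(\mathbf e_{z_k}+\frac\gamma\alpha\, d_k(z_k)\mathbf 1\Big).\end{aligned} \tag{3}$$

The asynchronous rule for $d_k$ is not specified in [1], so we consider three.

- **(S)** *Stationary weights:* $d_k$ is a stationary distribution of $\bar P^{\psi_k}$.
- **(N)** *Normalized power step:* $d_{k+1}$ is the normalization of $(1-\lambda_k)d_k+\lambda_kd_k(z_k)\mathbf e_{z_k^+}$.
- **(M)** *Mass-preserving power step:* $d_{k+1}=d_k+\lambda_kd_k(z_k)(\mathbf e_{z_k^+}-\mathbf e_{z_k})$.

Rule (N) is the weight update of [1, Alg. 2] with the inner loop restricted to $z_k$. With rule (M), an iteration has the same order of cost as in QL, if $q_k$ is stored as a table plus a scalar offset. Under (N) or (M), using $d_{k+1}$ instead of $d_k$ in (3) adds a term $O(\lambda_k^2(1+\|q_k\|_\infty))$, which does not affect the proofs.

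**Theorem 3.1 (Convergence).** *Let $q_0$ be arbitrary, and let each $d_k\in\Delta(\mathcal Z)$ be determined by the samples before iteration $k$. The iterates (3) converge to $q^\star$ almost surely in each of the following cases.*

*(i) $\tau(P)\le\tau\le 1$ and $\kappa\le1+\frac12\sqrt{1-\gamma\tau}$.*

*(ii) $\kappa$ is arbitrary, and $\lambda_k$ is replaced by $1/(2+n_k(z_k))$, where $n_k(z)$ counts the earlier visits to $z$.*

*(iii) $\kappa$ is arbitrary, each state has one action, $P$ is irreducible, and rule (S) is used.*

The choice $\tau=1$ in (i) covers every MDP. The square root appears because the shift responds to the *speed* of the iterates. A forcing of size $u$ can displace them by $u/(1-\gamma\tau)$, but it can sustain a speed of only $2u/\sqrt{1-\gamma\tau}$ (Lemma A.2).

## 4. A matching counterexample

**Theorem 4.1 (Non-convergence).** *There are absolute constants $C,c_0,\zeta_0>0$ with the following property. Let $\gamma\in(0,1)$ and $\tau\in(0,1]$ satisfy $\zeta:=1-\gamma\tau\le\zeta_0$. Then there exist*

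- *an MDP with discount factor $\gamma$, at most $C/\sqrt\zeta$ states, at most three actions per state, costs in $[0,1]$, positive transition probabilities and $\tau(P)\le\tau$;*
- *a sampling distribution with $\kappa\le1+C\sqrt\zeta$;*
- *an initial point $(q_0,d_0)$ with $\|q_0\|_\infty\le C/\sqrt\zeta$, where $d_0$ is used by (N) and (M) only;*

*such that, for each of the rules (S), (N), (M) and all step-sizes (2), with positive probability there are infinitely many $k$ with*

$$\|q_k-q^\star\|_\infty\ge\frac{c_0}{1-\gamma}\qquad\text{and}\qquad\|v^{\psi_k}-v^\star\|_\infty\ge\frac{c_0}{1-\gamma}.$$

*This probability is also at least $1-C'\sum_k\lambda_k^2$, where $C'$ depends only on $\gamma$ and $\tau$.*

For $\lambda_k=1/(k+k_0)$, the failure probability therefore tends to one as $k_0\to\infty$. Every policy in the example is ergodic, as assumed in [1, Lem. 3.2]. By Theorem 3.1(ii), the same algorithm converges on this MDP with local clocks.

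**Parameters.** Fix a small absolute constant $w>0$. Let $n$ be the largest integer for which $\omega:=\frac12\sin(2\pi/n)$ satisfies $w^4\omega^2\ge\zeta$. Then $\omega\sim\sqrt\zeta/w^2$ as $\zeta\to0$, and $\alpha\le\zeta\le w^4\omega^2$. Put

$$\eta=\frac{w^2}{40},\qquad J=\pi\eta,\qquad L=\Big\lceil\frac{2w}\omega\Big\rceil,\qquad\varepsilon=\frac{4\pi\omega}\eta,\qquad\theta_j=\frac{2\pi j}n .$$

The states form a *ring* $\mathbb Z_n$ and a *relay* $\{A=\ell_0,\ell_1,\dots,\ell_L=B\}$. A *reset* draws the next state from

$$\nu=(1-\omega^3)\mathbf e_A+\omega^3\,\mathrm{Unif}(\mathcal S).$$

**The relay.** Each relay pair resets with probability $\zeta$. Otherwise it moves to its successor.

| Pair | Label | Successor | Cost |
|---|---|---|---|
| $(A,\text{stay})$ | $As$ | $A$ | $2\eta\omega$ |
| $(A,\text{pass})$ | $Ap$ | $B$ | $0$ |
| $(A,\text{exit})$ | $Ax$ | ring state $0$ | $0$ |
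| $(B,\text{stay})$ | $Bs$ | $B$ | $\eta\omega$ |
| $(\ell_p,\text{go})$, $1\le p\le L$ | $Bg$ for $p=L$ | $\ell_{p-1}$ | $J/L$ |

The go pairs form the *delay line*. We call $Ax$ and the ring pairs *outer*, and all other pairs *inner*.

**Sampling.** The distribution $\mu$ is proportional to $D_z$, where $D_z=1$ on the relay and $D_j=1-\varepsilon(1+\sin\theta_j)$ on the ring.

**The ring.** State $j$ has one action, of cost zero. It moves to $j+1$, moves to a uniformly random ring state, or resets, with respective probabilities

$$\frac1{2\gamma D_j},\qquad\frac{\alpha(1-D_j)}{\gamma D_j},\qquad\frac{\omega^2}{\gamma D_j}.$$

Otherwise it remains at $j$. The use of holding probabilities to cancel the sampling frequencies in a cyclic chain also appears in [10].

All costs lie in $[0,w\omega]$. They are divided by $\omega$ at the end of the proof.

**Remark 4.2 (Mechanism).** The Q-values on the ring carry a wave of frequency $\omega$ and damping rate about $2\omega^2$. Each trough of the wave makes exit greedy for a short time and lowers the values in the relay. The weight $d_k$ then sits on $As$ for half a period and on $Bs$ for the other half. These pairs have different costs, so the shift oscillates at frequency $\omega$. An imbalance of order $\omega$ converts this oscillation into a resonant force that offsets the damping. The delay line keeps the weight of the power methods away from $A$ while exit is greedy.

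## 5. Limitations and future research directions

The two thresholds agree in order only. The constant $C$ is very large, and the example requires $\gamma\tau$ very close to $1$. Its initial point is specially chosen, so it shows a failure of global convergence and says nothing about typical initializations.

Theorem 4.1 concerns three natural weight rules. It does not exclude another rule that is safe for every $\mu$. Convergence rates below the threshold, and sampling along a trajectory, remain to be studied.

## Appendix A. Technical Proofs

### A.1. Proof of Theorem 3.1

Take $\tau=1$ in cases (ii) and (iii). Call $H:\mathbb R^{\mathcal Z}\to\mathbb R^{\mathcal Z}$ *admissible* if it is monotone, $H(0)=0$, $H(x+\beta\mathbf 1)=H(x)+\beta\mathbf 1$, and $H$ is $\tau$-Lipschitz for $\mathrm{sp}$. Such maps are nonexpansive in the $\infty$-norm. The map $H_0(x)=(T(q^\star+x)-q^\star)/\gamma$ is admissible, and so is $H_0(mx)/m$ for every $m>0$.

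The first lemma is a form of the scaling argument of Borkar and Meyn [12].

**Lemma A.1 (Limit path).** *Suppose that $q_k\not\to q^\star$ with positive probability. Then there are an admissible $H$, a measurable $d(t)\in\Delta(\mathcal Z)$, and a bounded Lipschitz path $x$ on $(-\infty,0]$ with $x(0)\ne0$, such that*

$$x'=y+\tfrac\gamma\alpha\langle d,y\rangle\mathbf 1,\qquad y=D(\gamma H(x)-x). \tag{4}$$

*In cases (i) and (iii), $D$ is any prescribed positive multiple of $\mathrm{diag}(\mu)$. In case (ii), $D=I$. In case (iii), $H(x)=Px$ and $d$ is the stationary distribution.*

*Proof.* Put $x_k=q_k-q^\star$ and $m_k=\max\{1,\|x_0\|_\infty,\dots,\|x_k\|_\infty\}$. In cases (i) and (iii),

$$x_{k+1}=x_k+\lambda_k\big(I+\tfrac\gamma\alpha\mathbf 1d_k^\top\big)\mathrm{diag}(\mu)\big(\gamma H_0(x_k)-x_k\big)+\lambda_k\xi_k,$$

where the $\xi_k/m_k$ are uniformly bounded martingale differences. Hence $\sum_k\lambda_k\xi_k/m_k$ converges almost surely. Since $m_k$ is nondecreasing, summation by parts gives

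$$\sup_{l>k}\ \frac1{m_l}\Big\|\sum_{j=k}^{l-1}\lambda_j\xi_j\Big\|_\infty\to0\qquad(k\to\infty). \tag{5}$$

Fix a realization that satisfies (5) and has $x_k\not\to0$. There are $k_i\to\infty$ along which $\|x_{k_i}\|_\infty/m_{k_i}$ is bounded away from zero. If $x_k$ is unbounded, take record times.

Interpolate the points $x_j/m_{k_i}$, $j\le k_i$, at the times $-\sum_{l=j}^{k_i-1}\lambda_l$. These paths are bounded by $1$ and uniformly Lipschitz. Along a subsequence, the paths and the maps $H_0(m_{k_i}\cdot)/m_{k_i}$ converge locally uniformly, and the piecewise constant weights converge weakly. By (5), the limit satisfies (4). Rescaling time multiplies $D$ by a constant.

In case (ii), put $\lambda_k=1/(k+2)$. Then $\mu(z)$ is replaced in the drift by $(k+2)\mu(z)/(2+n_k(z))$, which tends to $1$ almost surely. The martingale above has almost surely finite predictable quadratic variation, so it still converges. The rest is unchanged. ∎

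The next proof adapts the recursive estimate for Krasnosel'skii–Mann iterations of Baillon and Bruck [13], in the inexact form of Bravo, Cominetti and Pavez-Signé [14]. For a strict contraction, the recursion has an explicit solution.

**Lemma A.2 (Speed bound).** *Let $S$ be continuous and $\vartheta$-Lipschitz for a seminorm $\|\cdot\|$, with $\vartheta\in[0,1)$. Let $x$ be bounded and Lipschitz on $(-\infty,0]$, with $x'=S(x)-x+u$ and $\|u\|\le\bar u$. Then $\|x'\|\le2\bar u/\sqrt{1-\vartheta}$.*

*Proof.* Put $F=S(x)+u$. Boundedness gives $x(t)=\int_0^\infty e^{-b}F(t-b)\,db$. For $h\ge0$ and $t+h\le0$, it follows that

$$x(t+h)-x(t)=\int_0^h\!\!\int_0^\infty e^{-a-b}\big(F(t+h-a)-F(t-b)\big)\,db\,da.$$

Thus the bounded function $\Phi(h)=\sup_t\|x(t+h)-x(t)\|$ satisfies

$$\Phi(h)\le\int_0^h\!\!\int_0^\infty e^{-a-b}\big(\vartheta\,\Phi(h-a+b)+2\bar u\big)\,db\,da.$$

The right-hand side defines a monotone $\vartheta$-contraction on bounded functions. With $\sigma=\sqrt{1-\vartheta}$, we have

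$$\vartheta\int_0^h\!\!\int_0^\infty e^{-a-b}e^{-\sigma(h-a+b)}\,db\,da=e^{-\sigma h}-e^{-h}.$$

Its fixed point is therefore $2\bar u\sigma^{-2}(1-e^{-\sigma h})$. Hence $\Phi(h)\le2\bar uh/\sigma$. ∎

It now suffices to show that $y\equiv0$ in (4). Indeed, $x=\gamma H(x)$ then forces $x\equiv0$, contrary to Lemma A.1.

*Cases (i) and (ii).* In case (i), scale $D$ so that the diagonal of $D^{-1}$ lies in $[1-\epsilon,1+\epsilon]$, with $\epsilon=(\kappa-1)/(\kappa+1)$. In case (ii), take $\epsilon=0$. Put $Y=\sup_t\|y\|_\infty$ and $\Sigma=\sup_t\mathrm{sp}(y)$.

Equation (4) reads $x'=\gamma H(x)-x+u$, where $u$ equals $(I-D^{-1})y$ plus a multiple of $\mathbf 1$. So $\mathrm{sp}(u)\le2\epsilon Y$. Since $\mathrm{sp}(x')=\mathrm{sp}(y)$, Lemma A.2 gives

$$\Sigma\le\frac{4\epsilon Y}{\sqrt{1-\gamma\tau}}.$$

Each coordinate of $H(x)'$ lies between $\min x'$ and $\max x'$, by admissibility. It therefore equals $\tilde y_z+\frac\gamma\alpha\langle d,y\rangle$ for some $\tilde y_z\in[\min y,\max y]$. Differentiating $y$ gives

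$$y_z'=D_z\big(-y_z+\gamma(\tilde y_z-\langle d,y\rangle)\big).$$

As $y$ is bounded on $(-\infty,0]$, this implies $Y\le\gamma\Sigma$. Finally, $4\epsilon\le\sqrt{1-\gamma\tau}$, so $Y\le\gamma Y$ and $Y=0$.

*Case (iii).* Here $y'=-D(I-\gamma P+\gamma\mathbf 1d^\top)y$. By Jensen's inequality, $P$ is nonexpansive in $L^2(d)$, as used in [15]. Hence $W=\sum_zd(z)y_z^2/D_z$ satisfies

$$W'\le-2\alpha\sum_zd(z)y_z^2-2\gamma\langle d,y\rangle^2\le-2\alpha\big(\min_zD_z\big)W.$$

Boundedness on $(-\infty,0]$ forces $W\equiv0$. Since $d>0$, we get $y\equiv0$. ∎

### A.2. Proof of Theorem 4.1

The symbols $O$ and $o$ refer to $\zeta\to0$ with $w$ fixed. They are uniform in $\gamma$, $\tau$ and the paths considered. The symbol $O_*$ denotes a bound with an absolute constant, valid once $\zeta$ is small enough in terms of $w$. We choose $w$ first and $\zeta_0$ afterwards.

For small $\zeta$, the kernel is well defined and each row dominates $\zeta\nu$. So it is positive, and $\tau(P)\le1-\zeta\le\tau$. Also $\kappa\le1/(1-2\varepsilon)=1+O(\sqrt\zeta)$ and $|\mathcal S|=O(1/\sqrt\zeta)$.

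**Mean dynamics.** Let iteration $k$ take time $\lambda_k\max\mu$. Put $D=\mathrm{diag}(D_z)$ and $R(q)=Tq-q$. A *mean path* is a locally Lipschitz solution of

$$q'=\big(I+\tfrac\gamma\alpha\mathbf 1d^\top\big)DR(q),$$

where $d$ is specified by a measurable mixture of the policies that are greedy for $q(t)$. Under (S), $d(t)$ is the corresponding mixture of stationary distributions. Under the other rules, with $\bar P_t$ the corresponding mixture of the matrices $\bar P^\psi$,

$$\text{(N)}\quad d'=\bar P_t^\top Dd-\langle d,D\mathbf 1\rangle d,\qquad\qquad\text{(M)}\quad d'=(\bar P_t^\top-I)Dd.$$

**A trapping set.** Decompose $q$ on the ring as

$$q_j=\bar q-\mathrm{Re}(\chi e^{\mathrm i\theta_j})+h_j,$$

where $\chi\in\mathbb C$ and $h$ is orthogonal to $1$, $\cos\theta_j$ and $\sin\theta_j$. Define

$$G=\alpha\bar q,\qquad x=q-(\bar q-|\chi|)\mathbf 1,\qquad V_s=\min_ax(s,a). \tag{6}$$

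Let $\mathcal K$ be the compact set of points $(q,d)$ satisfying the following conditions.

- **(K1)** $1\le|\chi|\le3$, $\ |\arg\chi+\pi/2|\le w$, $\ \|h\|_\infty\le\omega^2$, $\ |G|\le\omega$, and $\|x\|_\infty\le10$.
- **(K2)** $|R(x)_z-\eta\omega|\le\omega^{3/2}$ for inner $z$, $\ |R(x)_{Ax}|\le4\omega$, and $7\eta\le V_B\le9\eta$.
- **(K3)** $d(\text{outer})\le w^3\,d(\text{inner})$.

Under (S), we drop $d$ and (K3). Let $\mathcal U\subset\mathcal K$ be the relatively open set where all these inequalities are strict and $G>\eta\omega/2$.

**Lemma A.3 (Return).** *Every mean path starting in $\mathcal K$ lies in $\mathcal U$ at some time $t_1\in[6/\omega,7/\omega]$.*

*Proof.* Write $\chi(0)=be^{\mathrm i\varphi_0}$ and define the *phase* $\varphi=\varphi_0+\omega t$. Let $t_1$ be the time at which $\varphi=3\pi/2$. We often use the phase to label times.

Along the path, set $x=q-\beta\mathbf 1$, where $\beta(0)=\bar q(0)-b$ and $\beta'=\frac\gamma\alpha\langle d,DR(q)\rangle-\alpha\beta$. This agrees with (6) at $t=0$. Put $g=\alpha\beta$ and $y=x'$. Since $R(q)=R(x)-g\mathbf 1$,

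$$y=DR(x)+g(I-D)\mathbf 1,\qquad g'=\gamma\langle d,y\rangle-g,\qquad G=g+\alpha\bar x. \tag{7}$$

Substituting the ring transitions gives

$$x_j'=\tfrac12(x_{j+1}-x_j)-(\alpha+\omega^2)x_j+\omega^2\langle\nu,V\rangle+\varepsilon(1+\sin\theta_j)G.$$

This equation splits exactly into

$$\begin{aligned}\chi'&=(\mathrm i\omega-\rho)\chi+\mathrm i\varepsilon G,\\ h_j'&=\tfrac12(h_{j+1}-h_j)-(\alpha+\omega^2)h_j,\\ \bar x'&=-(\alpha+\omega^2)\bar x+\omega^2\langle\nu,V\rangle+\varepsilon G,\end{aligned} \tag{8}$$

where $\rho=\sin^2(\pi/n)+\omega^2+\alpha=(2+O_*(w^4))\omega^2$. In particular, $\|h(t)\|_\infty\le\omega^2e^{-\omega^2t}$.

On the relay, $y=R(x)$, so $y_z'=\gamma\sum_sP(s|z)V_s'-y_z$. Here $V_s'$ is the velocity of a greedy pair at $s$. By the *maximum principle* we mean the fact that a maximum of finitely many Lipschitz functions has, almost everywhere, the derivative of a function attaining it.

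*Step 1: A priori bounds.* As long as $\|x\|_\infty\le50$ and $|g|\le5\omega$, equations (8) give $\chi=be^{\mathrm i\varphi}+O(\omega)$ and $\bar x=b+O(\omega)$. On the ring, therefore,

$$x_j=b\big(1-\cos(\varphi+\theta_j)\big)+O(\omega),\qquad y_j=b\omega\sin(\varphi+\theta_j)+O(\omega^2).$$

The maximum principle and (K2) give $\|y\|_\infty\le4\omega$. Then $|g|\le4\omega$ by (7), and $\|x\|_\infty\le38$. Hence all these bounds hold on $[0,t_1]$.

For a relay pair $z$ with successor $s$, it follows that

$$y_z=c(z)+V_s-x_z+O(\omega^2),\qquad y_z'=V_s'-y_z+O(\omega^3). \tag{9}$$

We use three consequences of (9).

- For every such pair, $x_z=V_s+O(\omega)$.
- A stay pair has velocity at most $c(z)+O(\omega^2)$. Its velocity is $c(z)+O(\omega^2)$ whenever it is greedy.
- $x_{Ax}=b(1-\cos\varphi)+O(\omega)$ and $y_{Ax}=b\omega\sin\varphi+O(\omega^2+\omega e^{-t})$.

Let $\Gamma_p$ be a sum of $p$ independent unit exponential variables. For $t\ge1/\omega$, the event $\Gamma_L>t$ has probability exponentially small in $1/\omega$. Solving (9) along the delay line then gives

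$$x_{Bg}(t)=J+\mathbb E\,V_A(t-\Gamma_L)+O(\omega),\qquad y_{(\ell_p,\mathrm{go})}(t)=\mathbb E\,V_A'(t-\Gamma_p)+O(\omega^2), \tag{10}$$

where the expectations omit negative times. As $V_A$ is $4\omega$-Lipschitz and $\mathbb E|\Gamma_L-L|\le\sqrt L$,

$$x_{Bg}(\varphi)=J+V_A(\varphi-2w)+o(1)\qquad(\varphi\ge-w). \tag{11}$$

*Step 2: Exit is greedy only near the trough.* By (K2) and the bound on stay velocities, $V_B\le16\eta$ throughout. Hence $V_A\le x_{Ap}\le16\eta+O(\omega)$. For $|\varphi|\ge w$ we have $1-\cos\varphi\ge0.45w^2=18\eta$. So **exit can be greedy only when $|\varphi|<w$**.

In that window, $|y_{Ax}|\le3w\omega+O(\omega^2)$. The maximum principle applied to (9) gives, for every inner $z$,

$$|y_z|\le4w\omega\ \text{ throughout},\qquad y_z=\eta\omega+O(\omega^{3/2})\ \text{ on }[\varphi_0,-w]. \tag{12}$$

On $[\varphi_0,-w]$, equations (9) and (12) give $x_{As}-V_A=\eta\omega+o(\omega)>0$. So pass is the only greedy action at $A$ there, and $V_A=V_B+O(\omega)$. Summing (9) along the line gives $x_{Bg}=V_B+J-2w\eta+o(1)>V_B$ on this interval.

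On $[-w,w]$, equation (11) gives $x_{Bg}(\varphi)=J+V_B(\varphi-2w)+o(1)$, whereas $x_{Bs}(\varphi)\le V_B(\varphi-2w)+2w\eta+o(1)$. Thus **stay is the only greedy action at $B$ on $[\varphi_0,w]$**. In particular, $V_B(w)\ge7\eta$.

*Step 3: The relay values fall.* Initially, all relay values are nonnegative by (K2) and (9). Costs are nonnegative and $x_{Ax}\ge-O(\omega)$. The maximum principle for $-x$ therefore keeps all relay values above $-O(\omega)$. At $\varphi=0$ we have $V_A\le x_{Ax}=O(\omega)$, so

$$-o(1)\le V_A(\varphi)\le x_{As}(\varphi)\le2\eta\varphi+o(1)\qquad(\varphi\ge0). \tag{13}$$

By (11), $x_{Bg}\ge J-o(1)$ for $\varphi\ge-w$, and $x_{Bg}(2w)=J+o(1)$. The value $x_{Bs}$ increases whenever stay is greedy at $B$. Hence $V_B\ge J-o(1)$ throughout, and

$$x_{Bs}(\varphi)\le J+\eta(\varphi-2w)+o(1)\qquad(\varphi\ge2w). \tag{14}$$

So $x_{Bs}$ falls by at least $3\eta$ on $[w,2w]$, at speed at most $4\omega$. Consequently, **go is the only greedy action at $B$ for a total time of at least $\eta/(2\omega)$ during the phases $[w,2w]$**.

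*Step 4: The relay values rise.* Let $\varphi^*$ be the first phase in $[5w,3\pi/2]$ at which go is greedy at $B$, or $3\pi/2$ if there is none. On $[w,\varphi^*]$ we have

$$V_B\ge J+\eta(\varphi-5w)-o(1),\qquad V_A\ge\min\{2\eta(\varphi-w),\ J+\eta(\varphi-5w)\}-o(1). \tag{15}$$

The first bound holds because $V_B\ge J-o(1)$ and stay is greedy at $B$ on $[5w,\varphi^*)$. For the second, $x_{As}$ has slope $2\eta+o(1)$ in the phase whenever $x_{As}\le x_{Ap}$. Integrate from the last phase at which $x_{As}\ge x_{Ap}$, or from $w$ if there is none, and use $x_{Ap}=V_B+O(\omega)$.

On $[5w,\varphi^*]$, equations (11), (14) and (15) give

$$x_{Bg}-x_{Bs}\ge\eta\min\{\varphi-4w,\ \pi-5w\}-o(1)>0.$$

Hence stay is the only greedy action at $B$ on all of $[5w,3\pi/2]$, and (15) holds up to $3\pi/2$. By (13) and (15), $x_{Ap}-x_{As}\ge\eta(\pi-5w-\varphi)-o(1)$. So **stay is the only greedy action at $A$ on $[w,\pi-6w]$**, and $y_{As}=2\eta\omega+O(\omega^2)$ there.

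For $\varphi\ge6w$, equation (9) gives $y_{Ap}=\eta\omega+O(\omega^2)$. The difference $Z=x_{As}-x_{Ap}$ then satisfies

$$Z'=\eta\omega-\max\{Z,0\}+O(\omega^2).$$

By (14) and (15), $Z\ge-(\pi-6w)\eta-o(1)$ at phase $6w$. Thus $Z$ reaches zero by phase $\pi+o(1)$, and then approaches $\eta\omega+O(\omega^2)$ exponentially fast in $t$. From phase $\pi+w$ on, both $y_{As}$ and $V_A'$ equal $\eta\omega+O(\omega^2)$. With (10), we conclude that

$$y_z=\eta\omega+O(\omega^2)\quad\text{for all inner }z\text{ on }[\pi+4w,3\pi/2]. \tag{16}$$

*Step 5: The weights.* We show that all three rules satisfy

$$\begin{aligned}&d(\text{outer})\le2w^3&&\text{for }|\varphi|\ge w,\\ &d(As)\ge1-2w^3&&\text{on }[5w,\pi-6w],\\ &|\langle d,y\rangle|\le5w\omega&&\text{throughout}.\end{aligned} \tag{17}$$

Consider (S). Suppose a set of states is left with probability at most $\zeta\omega^3$ per step and entered with probability at least $\zeta/2$ from every other state. Then its complement has stationary mass at most $2\omega^3$. This applies to the relay when $\psi(A)\ne\text{exit}$, and to $\{A\}$ when $\psi(A)=\text{stay}$. The first two claims follow.

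For the third, stationarity for greedy policies gives $\langle d,R(x)\rangle=\langle d,c\rangle-\alpha\langle d,x\rangle$. It remains to use $0\le c\le w\omega$ and $y=R(x)+O(\omega^2)$.

Under (M), $d(t)$ is the law of a particle on $\mathcal Z$ that jumps at rate $D_z$ according to $\bar P_t$. Under (N), the particle is also killed at rate $1-D_z$, and $d(t)$ is its law given survival. This follows by normalizing the solution of $f'=\bar P_t^\top Df-f$. No killing occurs on the relay.

Take a particle that starts at an inner pair. The probability that it resets from the relay before $t_1$ is at most $7\zeta/\omega\le7w^4\omega$. Without resets, Steps 2–4 force the following itinerary, except with probability exponentially small in $1/\omega$.

1. It reaches $Bs$ before phase $-w$, using at most $L+1$ jumps.
2. It remains there until phase $w$ and jumps to $Bg$ before phase $2w$.
3. After $L$ more jumps, and before phase $5w$, it reaches $As$.
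4. It remains there until phase $\pi-6w$ and is inner from then on.

The total failure probability is at most $p_0=8w^4\omega$.

A particle that starts at an outer pair is alive and outer at $t_1$ with probability at most $1-2\omega$. To see this, ignore killing, which can only lower that probability. After phase $w$, more than $4/\omega$ time units remain and exit is never greedy. A particle at $Ax$ leaves it at rate $1$. On the ring, it resets to $A$ at rate at least $\omega^2(1-\omega^3)$. Once inner, it remains inner with probability at least $1-p_0$.

By (K3), the ratio of outer to inner mass is therefore always at most $(w^3+p_0)/(1-p_0)\le2w^3$. At $t_1$ it is at most

$$\frac{(1-2\omega)w^3+p_0}{1-p_0}<w^3. \tag{18}$$

On $[5w,\pi-6w]$ we have $d(As)\ge(1-p_0)/(1+w^3)$. Together with (12) and $\|y\|_\infty\le4\omega$, these bounds prove (17).

*Step 6: The amplitude.* By (12), (16) and (17),

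$$\frac{\langle d,y\rangle}\omega=\begin{cases}\eta+O_*(w^3)&\text{on }[\varphi_0,-w]\cup[\pi+4w,3\pi/2],\\ 2\eta+O_*(w^3)&\text{on }[5w,\pi-6w].\end{cases}$$

On the two remaining arcs this ratio is at most $5w$ in absolute value, and $\int|\sin\varphi|\,d\varphi=O_*(w^2)$. Integration by parts gives $\int_0^{t_1}g'\sin\varphi\,dt=O(\omega)$. Using (7) and $w^3=40w\eta$, we obtain

$$\int_0^{t_1}G\sin\varphi\,dt=\int_{\varphi_0}^{3\pi/2}\frac{\langle d,y\rangle}\omega\sin\varphi\,d\varphi+O(\omega)=\eta\,\big(2+O_*(w)\big).$$

By (8),

$$\chi(t_1)e^{-3\pi\mathrm i/2}=b(1-\rho t_1)+\mathrm i\varepsilon\int_0^{t_1}Ge^{-\mathrm i\varphi}\,dt+O(\omega^2).$$

The imaginary part is $O(\omega)$. Since $\rho t_1=4\pi\omega(1+O_*(w))$ and $\varepsilon\eta=4\pi\omega$,

$$|\chi(t_1)|=b+4\pi\omega\big(2-b+O_*(w)\big),\qquad\arg\chi(t_1)=-\frac\pi2+O(\omega).$$

Choose $w$ so small that this last $O_*(w)$ term is below $1/2$ in absolute value. Then $|\chi(t_1)|\in(1,3)$.

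It remains to check the other conditions at $t_1$. Equation (7) gives $G=\eta\omega(1+O_*(w))$, and we have $\|h\|_\infty<\omega^2$. Returning to the normalization (6) shifts $x$ by $O(\omega)\mathbf 1$, which changes $R(x)$ by $O(\omega^3)$. The residual conditions in (K2) are therefore strict, by (16) and Step 1. By (14) and (15),

$$V_B=\big(5\pi/2+O_*(w)\big)\eta\in(7\eta,9\eta).$$

Outer values are at most $6+o(1)$ in absolute value and inner values are $O_*(\eta)$, so $\|x\|_\infty<10$. Finally, (18) makes (K3) strict. ∎

We pass to the stochastic iterates by the usual compactness argument for differential inclusions [16]. Write $X_k=(q_k,d_k)$, or $X_k=q_k$ under (S).

**Lemma A.4 (Recurrence).** *There is $C'=C'(\gamma,\tau)$ such that, given any history with $X_{k_0}\in\mathcal K$, the iterates visit $\mathcal U$ infinitely often with probability at least $1-C'\sum_{k\ge k_0}\lambda_k^2$.*

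*Proof.* For $\lambda_k\le1/2$, we can write

$$X_{k+1}=X_k+\lambda_k\big(f_{\psi_k}(X_k)+\xi_k\big)+r_k.$$

Here $f_\psi$ is the continuous mean drift for policy $\psi$, the $\xi_k$ are martingale differences, and $\|r_k\|$ is at most a constant times $\lambda_k^2$. Each increment is at most a constant times $\lambda_k(1+\|X_k\|)$. So iterates starting in $\mathcal K$ remain in a fixed bounded set $\mathcal B$ for time $8/\omega$. Let

$$W_k=\sum_{j=k_0}^{k-1}\lambda_j\xi_j\,1\{X_j\in\mathcal B\}.$$

We claim that some $\sigma\in(0,1/4]$, independent of the step-sizes, has the following property. If $X_k\in\mathcal K$, $\sum_{j\ge k}\lambda_j^2\le\sigma$ and $\sup_{j\ge k}\|W_j-W_k\|\le2\sigma$, then a later iterate lies in $\mathcal U$.

Otherwise, take violating realizations with $\sigma\to0$. Along a subsequence, their interpolations converge uniformly on $[0,7/\omega]$, and the indicators of $\{\psi_j=\psi\}$ converge weakly. Being greedy is a closed condition on $q$, so the limiting mixture is supported on greedy policies. The limit is thus a mean path starting in $\mathcal K$. By Lemma A.3, it enters the open set $\mathcal U$ at a positive time, a contradiction.

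By Kolmogorov's maximal inequality, the probability that $\sup_k\|W_k\|>\sigma$ is at most a constant times $\sum_{k\ge k_0}\lambda_k^2$. Outside this event, the claim applies repeatedly because $\mathcal U\subset\mathcal K$. Taking $C'\ge1/\sigma$ covers the case $\sum_{k\ge k_0}\lambda_k^2>\sigma$. ∎

**Initialization.** On the ring, take $\bar q=2$, $\chi=-2\mathrm i$ and $h=0$. On the relay, take

$$\begin{gathered}q_0(As)=q_0(Bs)=8\eta,\qquad q_0(Ap)=8\eta-\eta\omega,\qquad q_0(Ax)=2\gamma,\\ q_0(\ell_p,\mathrm{go})=q_0(Ap)+p\,(J/L-\eta\omega).\end{gathered}$$

Under (N) and (M), take $d_0=\mathbf e_{Bs}$. Substitution gives $R(q_0)=\eta\omega+O(\omega^2)$ on inner pairs and $R(q_0)_{Ax}=O(\omega^2)$. Hence $X_0\in\mathcal K$, and Lemma A.4 gives the bound $1-C'\sum_k\lambda_k^2$.

For general step-sizes (2), choose $k_0$ with $C'\sum_{k\ge k_0}\lambda_k^2<1$. With positive probability, each of the first $k_0$ samples is the pair $Ax$ followed by ring state $0$. Such a sample has $\delta_k=0$ and leaves $d_k$ unchanged. Then $X_{k_0}=X_0$, so $\mathcal U$ is visited infinitely often with positive probability.

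**Size of the error.** Consider the policy that uses go at $B$ and exit at $A$. Each passage through the delay line costs at most $J$. A new passage begins only through the uniform part of a reset, which has probability at most $2\omega^5$ per step. Since $\alpha\le\omega^2$,

$$0\le v^\star\le J(1+2\omega^5/\alpha)=o(\omega/\alpha),$$

and likewise $q^\star=o(\omega/\alpha)$. In $\mathcal U$ we have $\bar q>\eta\omega/(2\alpha)$, so $\|q-q^\star\|_\infty\ge\eta\omega/(4\alpha)$.

By Step 2 at the initial phase, the greedy policy $\psi$ at any point of $\mathcal K$ uses pass at $A$ and stay at $B$. Started at $B$, its chain leaves $\{A,B\}$ with probability at most $\zeta\omega^3$ per step and re-enters with probability at least $\zeta/2$. At each time it is therefore outside $\{A,B\}$ with probability at most $2\omega^3$, and at $A$ with probability at most $\zeta+2\omega^3$. Hence $v^\psi(B)\ge(1-o(1))\eta\omega/\alpha$, and $v^\psi(B)-v^\star(B)\ge\eta\omega/(4\alpha)$.

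Finally, divide $c$ and $q_0$ by $\omega$. This divides all iterates and values by $\omega$ and leaves the policies and weights unchanged. The theorem follows with $c_0=\eta/4$. ∎
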